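\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{hypothesis}{\textbf{Hypothesis}}

\begin{document}
\title{\large\textbf{A CUBE-ROOT LAW FOR THE WORST-CASE OVERLAP FLUCTUATIONS\\ IN FACTORIZED MODELS OF OPTIMAL BAYESIAN INFERENCE}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal Bayesian inference of $n$ bounded vectors of fixed dimension, with Gaussian side information of strength $s\le1$. Suppose the data are factorized: a Gaussian channel of energy $O(n)$, and $O(n)$ conditionally independent samples with, e.g., finitely many labels. We show that the mean absolute deviation of the overlap matrix, averaged over the signal-to-noise matrix, is $O((ns^2)^{-1/3})$. For product priors with bounded Fisher information the deviation is taken from the mean. For arbitrary priors it is taken from the conditional mean given the signal and its prior. The rate is optimal for small $s$ with $ns^2\ge1$, as is the tail bound behind it: blocks of spiked tensors with an i.i.d.\ binary prior attain both. We also construct a generalized linear model with an i.i.d.\ prior whose limiting free energy is smooth in the strength of the side information. Yet at every such strength its overlap and squared error fluctuate on the scale $n^{-1/3}$, with Chernoff's distribution as limit law.
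\end{abstract}

\section{\textbf{INTRODUCTION}}
Many proofs of single-letter formulas in high-dimensional inference rest on the concentration of the \emph{overlap} between the signal and a posterior sample, see, e.g., \cite{BM,Mourrat}. For signals with vector entries the overlap is a matrix. Barbier \cite{B1,B2} proved that it concentrates under Gaussian side information of vanishing strength $s$, provided the free energy does. His bound on the variance is $(s^4n)^{-1/6}$, which gives typical fluctuations of at most $(s^4n)^{-1/12}$. For scalar overlaps \cite[Theorem 2.1]{BP} gives $(s^4n)^{-1/6}$ for the typical fluctuations. For finite-rank tensors, Chen and Issa \cite{CI} obtain concentration, without a rate, at interior points where the limiting free energy is differentiable.

Much more is known for the spiked Wigner model. Under a regularity condition on the free energy, and once the sign symmetry is dealt with, the fluctuations are of order $n^{-1/2}$ \cite{EKJ} and Gaussian \cite{CCM}. The obstruction to concentration identified in \cite{B1} is a null set of phase transitions. One may therefore hope that, for a typical perturbation, any model with enough independence has fluctuations of order $n^{-1/2}$.

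In this paper we show that this is false, and that for factorized models the right exponent is $1/3$. We prove a tail bound on the scale $(ns^2)^{-1/3}$ and construct examples that match it up to a constant. In a second family of examples we identify the limit law. The exponent is invisible to variance estimates, because the worst variance comes from rare perturbations.

The examples draw on known ideas: the rounding of first-order transitions by disorder \cite{IW}, hierarchical codes with several transitions \cite{MGS}, and causal random linear codes \cite{SH}. The limit law is the one found by Chernoff for mode estimation \cite{Chernoff}, and the last step of its derivation follows Kim and Pollard \cite{KP}. The upper bound uses a telescoping over the amount of side information, as in \cite{Montanari,Eldan,EM}. The main new step is to apply it to the variance of an \emph{increment} of the free energy.

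\section{\textbf{FACTORIZED INFERENCE MODELS}}
\subsection{\textbf{General setting}}
We keep the notation of \cite{B1}. The signal $X\in[-S,S]^{n\times K}$, with $K$ and $S$ fixed, has prior $P_0(\,\cdot\,|\theta_0)$, and the data are $\widetilde Y\sim P_{\rm out}(\,\cdot\,|X,\theta_{\rm out})$. The statistician knows these laws and the random hyper-parameters $\theta=(\theta_0,\theta_{\rm out})$. For vectors, matrices and tensors, $\|\cdot\|$ is the Euclidean (Frobenius) norm and a dot is the associated inner product.

We call the model \emph{factorized} if the data consist of the following parts, mutually independent given $(\theta_0,X)$.
\begin{itemize}
\item A Gaussian observation $\widetilde Y_0=\Phi(X)+\widetilde Z$, where $\Phi$ is a bounded measurable map to a Euclidean space and $\widetilde Z$ is standard Gaussian, independent of $(\theta_0,X)$.
\item Samples $(\theta_\mu,\widetilde Y_\mu)_{1\le\mu\le m}$. The covariate $\theta_\mu$ is independent of $(\theta_0,X)$. The label $\widetilde Y_\mu$ has conditional density $p_\mu(\,\cdot\,|X,\theta_\mu)\le1$ w.r.t.\ a measure $\nu_\mu$ of finite mass $|\nu_\mu|$.
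\end{itemize}
We also require, for a constant $A$,
\begin{align}
{\cal E}\equiv\EE\|\Phi(X)\|^2+\sum_{\mu=1}^m|\nu_\mu|\le An.
\end{align}
For a finite set of labels one takes the counting measure as $\nu_\mu$. So far the prior is arbitrary. The next condition will control the randomness of the signal. Given $x,x'\in[-S,S]^{n\times K}$, let $x^{(i)}$ be $x$ with its $i$-th row replaced by that of $x'$, and let $D_ig\equiv g(x^{(i)})-g(x)$.

\begin{hypothesis}[Product prior, bounded Fisher information]\label{hyp}
The parameter $\theta_0$ is deterministic, the rows of $X$ are independent, the densities $p_\mu$ are positive, and there is a constant $L$ such that for all $x,x'$ and all $c\in\RR^n$,
\begin{align}
\Big\|\sum_ic_iD_i\Phi\Big\|^2+\sum_{\mu=1}^m\EE\int\frac{\big(\sum_ic_iD_ip_\mu(y|\,\cdot\,,\theta_\mu)\big)^2}{p_\mu(y|x,\theta_\mu)}\,d\nu_\mu(y)\le L\|c\|^2.\label{fisher}
\end{align}
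\end{hypothesis}

\subsection{\textbf{Examples}}
In \emph{tensor factorization}, $\Phi(x)_{i_1\ldots i_p}=n^{(1-p)/2}\sum_kx_{i_1k}\cdots x_{i_pk}$, so the model is factorized. The entry $(i_1,\ldots,i_p)$ of $\sum_ic_iD_i\Phi$ is at most $2KS^pn^{(1-p)/2}(|c_{i_1}|+\cdots+|c_{i_p}|)$ in absolute value. Hence Hypothesis~\ref{hyp} holds for every product prior, with $L=4K^2S^{2p}p^2$.

In a \emph{generalized linear model} (GLM), $\widetilde Y_\mu\sim p_{\rm out}(\,\cdot\,|X^\intercal\theta_\mu)$ for $\mu\le m=O(n)$. With independent covariates and finitely many labels it is factorized. This includes the noiseless committee machine. Suppose moreover that the $\theta_{\mu i}$ are i.i.d.\ ${\cal N}(0,1/n)$, and that $p_{\rm out}(y|\,\cdot\,)$ is bounded away from zero with two bounded derivatives. Taylor's formula bounds $|\sum_ic_iD_ip_\mu|$ by a constant times $\|\sum_ic_i\theta_{\mu i}(x_i'-x_i)\|+\sum_i|c_i|\theta_{\mu i}^2$, whose second moment is $O(\|c\|^2/n)$. So Hypothesis~\ref{hyp} again holds for every product prior.

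The next two models give our lower bounds. In both, the first column of $X$ is a uniform vector $\sigma\in\{\pm1\}^n$ and the other columns vanish, so the rows of $X$ are i.i.d.

In the \emph{block tensor model}, take $M$ disjoint blocks $\sigma_{(1)},\ldots,\sigma_{(M)}$ of $\ell=\lfloor n/M\rfloor$ coordinates, and $\beta_1,\ldots,\beta_M\in[0,2]$. There are no samples, and
\begin{align}
\Phi(X)=\Big(\frac{\sqrt{\beta_1}}{\ell}\sigma_{(1)}^{\otimes3},\ldots,\frac{\sqrt{\beta_M}}{\ell}\sigma_{(M)}^{\otimes3},\frac{\sigma}{\sqrt{200}}\Big).\label{block}
\end{align}
It is factorized with $A=3$. The computation above, applied to each block, gives Hypothesis~\ref{hyp} with $L=73$.

The \emph{causal parity model} has $\Phi=0$ and two samples of each \emph{depth} $k=1,\ldots,n$. Each is independently \emph{active} with probability
\begin{align}
a_k=\frac{\alpha_n-b_nk/n}{2\ln2},\qquad\text{where }0<b_n\le\alpha_n\le2\ln2.\label{parity}
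\end{align}
For an active sample of depth $k$, the entries $\theta_{\mu1},\ldots,\theta_{\mu k}$ are i.i.d.\ uniform in $\{0,1\}$ and the others vanish. For an inactive one all entries vanish. We count the activity indicator as part of the covariate. The label is $\widetilde Y_\mu=\prod_i\sigma_i^{\theta_{\mu i}}$. Given $\theta_\mu$, it is equivalent to $\sum_i\theta_{\mu i}\sigma_i$ modulo $4$, so this is a noiseless GLM. It is factorized with $A=4$.

\section{\textbf{SIDE INFORMATION, AND RESULTS}}
\subsection{\textbf{The perturbation}}
As in \cite{B1}, the statistician also observes $Y=X\lambda^{1/2}+Z$, with $Z$ standard Gaussian and $\lambda$ a positive semi-definite signal-to-noise ratio (SNR) matrix. For $s\in(0,1]$, let ${\cal D}_s$ be the cube of symmetric matrices with diagonal entries in $(2Ks,(2K+1)s)$ and off-diagonal entries in $(s,2s)$. Their eigenvalues lie in $[2s,4Ks]$. We write $\EE_\lambda$ for the uniform average over ${\cal D}_s$.

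The bracket $\langle-\rangle$ averages over a sample $x$ of the posterior given $(\theta,\widetilde Y,Y)$, and $\hat x\equiv\langle x\rangle$. The symbols $\PP$ and $\EE$ refer to all the randomness, $x$ included, at fixed $\lambda$. The overlap and the error matrix are
\begin{align*}
Q\equiv\frac1nX^\intercal x,\qquad{\cal M}\equiv\frac1n(X-\hat x)^\intercal(X-\hat x),
\end{align*}
so that $\EE{\cal M}$ is the matrix-valued minimum mean-square error. The free energy is
\begin{align*}
F_n\equiv-\frac1n\ln\int dP_0(x|\theta_0)P_{\rm out}(\widetilde Y|x,\theta_{\rm out})\,e^{Y\cdot x\lambda^{1/2}-\frac12\|x\lambda^{1/2}\|^2},
\end{align*}
where Gaussian likelihoods are taken relative to the law of pure noise. The assumption of \cite{B1} is
\begin{align}
\Var(F_n)=O(1/n).\label{FC}
\end{align}

Models \eqref{block} and \eqref{parity} are \emph{gauge invariant}: flipping $\sigma_i$, $x_i$ and the observations that are odd in $\sigma_i$ preserves the joint law, as well as $Q$, ${\cal M}$ and $F_n$. These three quantities are therefore independent of $X$. In particular the Gaussian Poincar\'e inequality gives \eqref{FC} for model \eqref{block}.

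\subsection{\textbf{Main results}}
We begin with the upper bound, which does not assume \eqref{FC}.

\begin{theorem}[Cube-root concentration]\label{upper}
Let $s\in(0,1]$, and consider one of the following cases.
\begin{itemize}
\item[(a)] The model is factorized and satisfies Hypothesis~\ref{hyp}, $\bar Q\equiv\EE Q$ and $N\equiv ns^2$.
\item[(b)] The model is factorized, $\bar Q\equiv\EE[Q|\theta_0,X]$ and $N\equiv ns^2$.
\item[(c)] The model is arbitrary, $\bar Q\equiv\EE[Q|\theta,X,\widetilde Y]$ and $N\equiv ns$.
\end{itemize}
There is a constant $C$, depending only on $K,S$ and (where defined) $A,L$, such that for all $\eps>0$,
\begin{align}
\EE_\lambda\PP\big(\|Q-\bar Q\|>\eps\big)\le CN^{-1/2}\eps^{-3/2},\qquad\EE_\lambda\EE\|Q-\bar Q\|\le CN^{-1/3}.\label{tail}
\end{align}
The same bounds hold for ${\cal M}$, with the corresponding centering.
\end{theorem}

For gauge invariant models the centering in (b) is simply $\EE Q$. The next result shows that cases (a) and (b) cannot be improved, even by choosing the best $\lambda\in{\cal D}_s$ in place of a random one.

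\begin{theorem}[Matching lower bound]\label{lower}
For each $K\ge1$ there are $c,s_0,n_0>0$ with the following property. Let $n\ge n_0$, $s\le s_0$, $N\equiv ns^2\ge1$ and $0<\eps\le1/64$. Then there is a block tensor model \eqref{block}, depending on $(n,s,\eps)$, such that for every measurable function $z$,
\begin{align*}
\EE_\lambda\PP\big(|Q_{11}-z(\lambda)|>\eps\big)\ge c\min\{1,N^{-1/2}\eps^{-3/2}\}.
\end{align*}
If moreover $\eps\le cN^{-1/3}$, then $\PP(|Q_{11}-z|>\eps)\ge1/4$ for every $z\in\RR$ and \emph{every} $\lambda\in{\cal D}_s$.
\end{theorem}

The scale has a simple origin. A block of size $\ell$ has a first-order transition, rounded over an SNR window of width $\ell^{-1/2}$. The $n/\ell$ windows can cover an interval of length $s$ when $\ell^{3/2}\approx n/s$. Then some block is always undecided, and it moves the overlap by $\ell/n\approx N^{-1/3}$.

Integrating the tails, for $(n,s)$ as in Theorem~\ref{lower}, the worst value of $\EE_\lambda\EE\|Q-\EE Q\|^q$ in case (a) (with $S=1$, $A=3$, $L=73$) is of order $N^{-q/3}$ for $0<q<3/2$, and $N^{-1/2}$ for $q>3/2$. Thus no general variance bound can certify fluctuations below $N^{-1/4}$.

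Our last result identifies a limit law. Let $\zeta$ be the a.s.\ unique maximizer of ${\cal W}(t)-t^2$, where ${\cal W}$ is a two-sided standard Brownian motion. Its law is Chernoff's distribution, which is symmetric and not Gaussian \cite{Chernoff,Groeneboom}. For $\gamma\ge0$ and $z\sim{\cal N}(0,1)$, put $\eta\equiv\ln(1+e^{-2\gamma-2\sqrt\gamma z})$ and
\begin{align*}
H(\gamma)\equiv\EE\eta,\qquad\mmse(\gamma)\equiv1-\EE\tanh(\gamma+\sqrt\gamma z),\qquad\varsigma^2(\gamma)\equiv H(\gamma)\big(\ln2-\tfrac12H(\gamma)\big)+\Var(\eta).
\end{align*}
Here $H$ is the conditional entropy of a uniform bit seen through a Gaussian channel of SNR $\gamma$. Thus $0<H\le\ln2$, and $H'=-\mmse/2$ \cite{GSV}.

\begin{theorem}[Chernoff fluctuations]\label{limit}
Consider the causal parity model \eqref{parity} with SNR matrices $\lambda_n\succeq0$, and let $\gamma_n\equiv(\lambda_n)_{11}$. Assume
\begin{align*}
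\gamma_n\to\gamma\in[0,\infty),\qquad nb_n^2\to\infty,\qquad u_n\equiv\frac{\alpha_n-H(\gamma_n)}{b_n}\to u\in(0,1).
\end{align*}
Then \eqref{FC} holds, $\EE Q_{11}\to1-(1-u)\,\mmse(\gamma)$, and
\begin{align}
(nb_n^2)^{1/3}\big(Q_{11}-\EE Q_{11}\big)\longrightarrow\mmse(\gamma)\big(4\varsigma^2(\gamma)\big)^{1/3}\zeta\label{chern}
\end{align}
in law, with convergence of second moments. The convergence \eqref{chern} also holds with ${\cal M}_{11}$ in place of $Q_{11}$.
\end{theorem}

Two choices of parameters are of interest. The first is $a_k=1-k/n$, that is, $\alpha_n=b_n=2\ln2$. The assumptions then hold for every convergent sequence $\lambda_n$, with $u=1-H(\gamma)/(2\ln2)$. The limiting overlap is $1-H(\gamma)\mmse(\gamma)/(2\ln2)$. It is smooth in $\gamma>0$, and so is the limiting free energy, see \eqref{flim}. This one model thus has no phase transition in the SNR, but has non-Gaussian fluctuations of order $n^{-1/3}$ at every SNR.

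The second is $\alpha_n=H(2Ks_n)$ and $b_n=H(2Ks_n)-H((2K+1)s_n)\sim s_n/2$, where $s_n\to0$ and $ns_n^2\to\infty$. For any fixed $\tilde\lambda\in{\cal D}_1$ and $\lambda_n=s_n\tilde\lambda$ we have $u=\tilde\lambda_{11}-2K$, and
\begin{align*}
(ns_n^2)^{1/3}\big(Q_{11}-\EE Q_{11}\big)\longrightarrow2(\ln2)^{2/3}\zeta.
\end{align*}
This is the scale of Theorem~\ref{upper}(b), attained at every point of the perturbation set of \cite{B1}.

Let us also mark the limits of these results. We do not claim \eqref{tail} with $\bar Q=\EE Q$ under \eqref{FC} alone. For factorized models that have neither Hypothesis~\ref{hyp} nor gauge invariance, we do not bound $\EE[Q|\theta_0,X]-\EE Q$.

\section{\textbf{PROOFS}}
\subsection{\textbf{The upper bound}}
In this subsection $C$ is a generic constant as in Theorem~\ref{upper}. Case (c) reduces to a factorized model with ${\cal E}=0$: take $(\theta,\widetilde Y)$ as the new $\theta_0$, and the law of $X$ given $(\theta,\widetilde Y)$ as the new prior. In all three cases,
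\begin{align}
(ns+{\cal E})/(ns)^2\le C/N.\label{N}
\end{align}

\textbf{Increasing the SNR}: Let $v$ be either $I_K$ or a vector in $\{0,1\}^K$. Observe in addition the process $V_t=tXv+B_t$, where $B$ is an independent standard Brownian motion. Let ${\cal F}_t$ be generated by $(\theta,\widetilde Y,Y)$ and $(V_{t'})_{t'\le t}$. Let $\langle-\rangle_t$ be the posterior given ${\cal F}_t$ and $\hat x_t\equiv\langle x\rangle_t$, so that $\hat x_0=\hat x$. This posterior depends on $(Y,V)$ only through $Y\lambda^{1/2}+V_tv^\intercal$. Jointly with $(\theta,X,\widetilde Y)$, it therefore has the law of the posterior at SNR $\lambda+tvv^\intercal$.

The process $W_t\equiv V_t-\int_0^t\hat x_{t'}v\,dt'$ is an $({\cal F}_t)$-Brownian motion \cite{LS}. It\^o's formula gives the usual filtering identities
\begin{align}
d\langle g\rangle_t&=\big\langle(g-\langle g\rangle_t)\,xv\big\rangle_t\cdot dW_t,\label{filter}\\
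G\equiv\ln\big\langle e^{V_h\cdot xv-\frac h2\|xv\|^2}\big\rangle&=\int_0^h\hat x_tv\cdot dW_t+\frac12\int_0^h\|\hat x_tv\|^2dt.\label{G}
\end{align}
Here $-G/n$ is the increment of the free energy between times $0$ and $h$.

The uniform law on ${\cal D}_s$ is within total variation distance $K^2t/s$ of its translate by $tvv^\intercal$. So for every bounded measurable function $r$ of the SNR,
\begin{align}
\EE_\lambda\big[r(\lambda+tvv^\intercal)-r(\lambda)\big]\le K^2(t/s)(\sup r-\inf r).\label{shift}
\end{align}
For bounded vector-valued $g$, the process $\langle g\rangle_t$ is a martingale. Taking $r=\EE\|\langle g\rangle\|^2$ thus gives
\begin{align}
\EE_\lambda\EE\|\langle g\rangle_t-\langle g\rangle\|^2\le K^2(t/s)\,\EE\|g(X)\|^2.\label{incr}
\end{align}

\textbf{Thermal fluctuations}: We first compare $Q$ with the symmetric matrix $R\equiv\hat x^\intercal\hat x/n$. The bound $(ns)^{-1/2}$ of \cite{B1,B2} on the squared difference is too weak for our purpose, so we improve it.

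\begin{proposition}[Thermal fluctuations of $Q$]\label{thermal}
For any linear map $\mathsf A$ on $\RR^{n\times K}$ of operator norm at most $1$,
\begin{align*}
\EE_\lambda\EE\big[((X-\hat x)\cdot\mathsf A\hat x)^2\big]\le Cn/s.
\end{align*}
Moreover $\EE_\lambda\EE\|Q-R\|^2\le C/(ns)$.
\end{proposition}

\emph{Proof.} Let $\Sigma_t$ be the $nK\times nK$ covariance of $x$ under $\langle-\rangle_t$, and $\Sigma\equiv\Sigma_0$. With $v=I_K$, \eqref{filter} gives $\EE\|\hat x_h-\hat x\|^2=\int_0^h\EE\|\Sigma_t\|^2dt$. The process $\Sigma_t$ is bounded and continuous. Dividing by $h\to0$ and using \eqref{incr}, we get, as in \cite{Eldan,EM},
\begin{align}
\EE_\lambda\EE\|\Sigma\|^2\le Cn/s.\label{cov}
\end{align}
We next use the second-order Stein identity \cite{Stein,BZ}: for a smooth vector field $g(Z)$, bounded together with its Jacobian $\nabla g$,
\begin{align*}
\EE\big[(Z\cdot g-{\rm div}\,g)^2\big]=\EE\|g\|^2+\EE\,{\rm Tr}\big[(\nabla g)^2\big].
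\end{align*}
Let $\Lambda$ be the self-adjoint map $x\mapsto x\lambda^{1/2}$. Apply the identity given $(\theta,X,\widetilde Y)$ to $g=\Lambda^{-1}\mathsf A\hat x$, for which $\nabla g=\Lambda^{-1}\mathsf A\Sigma\Lambda$. The right side is at most $Cn/s+\EE\|\Sigma\|^2$. On the left,
\begin{align*}
Z\cdot g-{\rm div}\,g=(Y\cdot g-{\rm div}\,g)-X\cdot\mathsf A\hat x,
\end{align*}
and the term in parentheses is ${\cal F}_0$-measurable. The best ${\cal F}_0$-measurable approximation of $X\cdot\mathsf A\hat x$ in $L^2$ is $\hat x\cdot\mathsf A\hat x$. Together with \eqref{cov}, this proves the first claim.

Each entry of $n(Q-R)$ has the form
\begin{align*}
X\cdot\mathsf Ax-\hat x\cdot\mathsf A\hat x=(X-\hat x)\cdot\mathsf A(x-\hat x)+(X-\hat x)\cdot\mathsf A\hat x+(x-\hat x)\cdot\mathsf A^\intercal\hat x.
\end{align*}
Given ${\cal F}_0$, the matrices $X$ and $x$ are i.i.d.\ (the Nishimori identity). So the first term has conditional second moment ${\rm Tr}(\Sigma\mathsf A\Sigma\mathsf A^\intercal)\le\|\Sigma\|^2$, and the first claim applies to the other two.\done

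\textbf{Increments of the free energy}: From now on $v\in\{0,1\}^K$ and $h=s\delta$ with $\delta\in(0,1]$. Let ${\cal A}$ be the $\sigma$-field on which $\bar Q$ is conditioned (the trivial one in case (a)). A bound of type \eqref{FC} would only give $\Var(G)\le Cn$. We gain a factor $\delta$.

\begin{proposition}[Variance of an increment]\label{varG}
We have $\EE_\lambda\EE\,\Var(G|{\cal A})\le C(ns+{\cal E})\delta$.
\end{proposition}

\emph{Proof.} Given $(\theta_0,X)$, the variable $G$ is a function of the $m$ independent samples and of the standard Gaussian vector $(\widetilde Z,Z,B_h/\sqrt h)$. Let $G_\mu$ be defined like $G$, with sample $\mu$ withheld from the posterior. The Efron--Stein and Gaussian Poincar\'e inequalities \cite{BLM} give
\begin{align}
\EE\,\Var(G|\theta_0,X)\le\EE\|\nabla G\|^2+\sum_{\mu=1}^m\EE\big[(G-G_\mu)^2\big].\label{ES}
\end{align}
The gradient in the Gaussian vector is $\nabla G=(\langle\Phi\rangle_h-\langle\Phi\rangle,\ (\hat x_h-\hat x)\lambda^{1/2},\ \sqrt h\,\hat x_hv)$. Hence $\EE_\lambda\EE\|\nabla G\|^2\le C(ns+{\cal E})\delta$ by \eqref{incr}.

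For the sum we use $\psi(p)\equiv2p\ln p-\frac12p\ln^2p$, which maps $[0,1]$ into $[-2,0]$ and has $\psi''(p)=(1-\ln p)/p$. We claim that for $p\in[0,1]$ and $p'\in(0,1]$,
\begin{align}
\psi(p)-\psi(p')-\psi'(p')(p-p')\ge\tfrac12p\ln^2(p/p').\label{breg}
\end{align}
The left side is $\int_{p'}^p(p-t)\psi''(t)dt\ge0$, which settles $p=0$. If $p>p'$, the substitution $t=pe^{-w}$ bounds it below by $p\int_0^{\ln(p/p')}(1-e^{-w})(1+w)dw$. If $0<p<p'$, the substitution $t=pe^w$ bounds it below by $p\int_0^{\ln(p'/p)}(e^w-1)dw$. Both integrands are at least $w$, which proves \eqref{breg}.

Let $f_t(y)$ be the average of $p_\mu(y|x,\theta_\mu)$ under the time-$t$ posterior with sample $\mu$ withheld. It is the conditional density of $\widetilde Y_\mu$ given $\theta$ and all other observations up to time $t$, and it is a $[0,1]$-valued martingale. By Bayes' formula $G-G_\mu=\ln(f_h(\widetilde Y_\mu)/f_0(\widetilde Y_\mu))$. Apply \eqref{breg} with $p=f_h(y)$ and $p'=f_0(y)$. The linear term has mean zero, and $f_h(y)=0$ a.s.\ where $f_0(y)=0$. Thus
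\begin{align*}
\EE\big[(G-G_\mu)^2\big]=\EE\int f_h\ln^2(f_h/f_0)\,d\nu_\mu\le2\,\EE\int\big(\psi(f_h)-\psi(f_0)\big)d\nu_\mu.
\end{align*}
Now $\EE\int\psi(f_t)d\nu_\mu$ is a function of $\lambda+tvv^\intercal$ with values in $[-2|\nu_\mu|,0]$. By \eqref{shift}, the $\lambda$-average of the right side is at most $4K^2|\nu_\mu|\delta$. Summing in \eqref{ES} settles cases (b) and (c).

For case (a) it remains to bound the variance of $\bar G(X)\equiv\EE[G|X]$. Fix $x,x'$. Let $\PP_x$ be the law of $(\theta,\widetilde Y,Y,V_h)$ given $X=x$, and $\rho_i\equiv d\PP_{x^{(i)}}/d\PP_x$. By conditional independence,
\begin{align*}
\Cov_x(\rho_i,\rho_j)=e^{\Gamma^0_{ij}}\prod_{\mu=1}^m(1+\Gamma^\mu_{ij})-1.
\end{align*}
Here $\Gamma^0$ is the Gram matrix of the vectors $D_i\Psi$, with $\Psi(x)\equiv(\Phi(x),x\lambda^{1/2},\sqrt h\,xv)$, and $\Gamma^\mu$ is the matrix of the $\mu$-th quadratic form in the sum in \eqref{fisher}. All are positive semi-definite. The last two components of $\Psi$ contribute a bounded diagonal matrix, so $\Gamma\equiv\sum_{\mu=0}^m\Gamma^\mu$ has operator norm at most $L'\equiv L+C$.

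Expand the covariance in entrywise products of the $\Gamma^\mu$. These products are positive semi-definite by Schur's theorem, and each coefficient is at most the one in the expansion of $e^{\Gamma_{ij}}-1$. The $k$-th entrywise power of $\Gamma$ is a principal submatrix of $\Gamma^{\otimes k}$. So the covariance matrix of $(\rho_i)$ has operator norm at most $e^{L'}$. With $c_i\equiv D_i\bar G=\Cov_x(G,\rho_i)$, we obtain
\begin{align*}
\|c\|^2=\Cov_x\Big(G,\sum_ic_i\rho_i\Big)\le\|c\|\big(e^{L'}\Var_x(G)\big)^{1/2}.
\end{align*}
The Efron--Stein inequality over the rows of $X$ now gives $\Var(\bar G(X))\le e^{L'}\EE\,\Var(G|X)$, which has already been bounded.\done

\textbf{Proof of Theorem~\ref{upper}}: Writing $\hat x_t=\hat x+(\hat x_t-\hat x)$ in the last integral of \eqref{G} gives
\begin{align}
v^\intercal Rv=\frac{2G}{nh}-\frac2{nh}\int_0^h\hat x_tv\cdot dW_t-\frac2{nh}\int_0^h(\hat x_t-\hat x)v\cdot\hat xv\,dt-\frac1{nh}\int_0^h\|(\hat x_t-\hat x)v\|^2dt.\label{dec}
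\end{align}
We estimate the four terms under $\EE_\lambda\EE$.
\begin{itemize}
\item The first, centered given ${\cal A}$, has second moment at most $C/(N\delta)$, by Proposition~\ref{varG} and \eqref{N}.
\item The second has second moment at most $C/(ns\delta)$, by It\^o's isometry.
\item The integrand of the third is $\EE[(X-\hat x)\cdot\hat xvv^\intercal|{\cal F}_t]$. By Jensen's inequality and Proposition~\ref{thermal}, this term has second moment at most $C/(ns)$.
\item The fourth has first absolute moment at most $C\delta$, by \eqref{incr}.
\end{itemize}
Centering given ${\cal A}$ at most doubles $L^1$ and $L^2$ norms. The entries of $R$ are fixed linear combinations of the $v^\intercal Rv$, and Proposition~\ref{thermal} controls $Q-R$. Since $N\le ns$, for every $\delta\in(0,1]$ we can write
\begin{align}
Q-\bar Q=\Delta_1+\Delta_2,\qquad\EE_\lambda\EE\|\Delta_1\|\le C\delta,\qquad\EE_\lambda\EE\|\Delta_2\|^2\le C/(N\delta).\label{split}
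\end{align}
By Markov's inequality the averaged probability in \eqref{tail} is at most $C\delta/\eps+C/(N\delta\eps^2)$. If $N\eps\ge1$, take $\delta=(N\eps)^{-1/2}$. Otherwise $N^{-1/2}\eps^{-3/2}\ge1/\eps$, and the tail bound holds because $Q$ is bounded. Integrating its minimum with $1$ over $\eps$ gives the second bound in \eqref{tail}.

Finally, ${\cal M}=X^\intercal X/n-R-\langle Q-R\rangle-\langle Q-R\rangle^\intercal$. The first term is ${\cal A}$-measurable in cases (b) and (c), and its entries have variance at most $C/n$ in case (a). So \eqref{split} also holds for ${\cal M}$.\done

\subsection{\textbf{The lower bound}}
In both of our constructions we identify $x$ with its first column. The side information is then equivalent to a scalar Gaussian channel on $\sigma$ of SNR $\lambda_{11}$.

\textbf{One block}: Take $s_0=1/(200(2K+1))$. In model \eqref{block} the two linear channels merge into one, of SNR $\gamma=1/200+\lambda_{11}\in I_0\equiv[1/200,1/100]$. Consider a single block with parameters $(\beta,\gamma)$. Write $\sigma,x\in\{\pm1\}^\ell$ for its signal and posterior sample, and $r\equiv\sigma\cdot x/\ell$.

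\begin{lemma}[Window of coexistence]\label{window}
There are absolute constants $c_1,\ell_0>0$ with the following property. For $\ell\ge\ell_0$ and $\gamma'\in I_0$ there is $\beta\in[0,2]$ such that $\PP(r<1/16)\ge1/4$ and $\PP(r>1/8)\ge1/4$ for all $\gamma\in I_0$ with $|\gamma-\gamma'|\le c_1\ell^{-1/2}$.
\end{lemma}

\emph{Proof.} The observation is $y=\Psi(\sigma)+$ standard Gaussian noise, where now $\Psi(x)\equiv(\sqrt\beta\,x^{\otimes3}/\ell,\sqrt\gamma\,x)$. For an interval $I$ let
\begin{align*}
{\cal Z}_I\equiv2^{-\ell}\sum_{x:\,r\in I}e^{y\cdot\Psi(x)-\frac12\|\Psi(x)\|^2},\qquad\text{so that}\qquad\EE{\cal Z}_I=2^{-\ell}\sum_{x:\,r\in I}e^{\ell(\beta r^3+\gamma r)}.
\end{align*}
The full sum ${\cal Z}$ is the density of $y$ relative to pure noise, so $\EE[1/{\cal Z}]=1$. By Cauchy--Schwarz,
\begin{align*}
\PP(r\in I)=\EE[{\cal Z}_I/{\cal Z}]\le\EE\big[({\cal Z}_I/{\cal Z})^{1/2}\big]\le(\EE{\cal Z}_I)^{1/2}.
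\end{align*}
There are $\ell+1$ values of $r$, and each is taken by a fraction at most $e^{-\ell r^2/2}$ of the vectors $x$. For $r\ge1/16$ we have $\gamma r\le0.16r^2$, and for $0\le r\le1/8$ we have $\beta r^3\le0.25r^2$. Hence, as $\ell\to\infty$ and uniformly in the parameters, $\PP(1/16\le r\le1/8)\to0$. For the same reason $\phi(\beta,\gamma)\equiv\PP(r>1/8)$ tends to $0$ at $\beta=0$.

At $\beta=2$, the term $x=\sigma$ gives $\ln{\cal Z}\ge(1-\ln2)\ell+\xi$, with $\xi$ centered Gaussian of variance at most $3\ell$. So ${\cal Z}\ge e^{\ell/4}$ with probability tending to $1$, whereas $\EE{\cal Z}_{[-1,1/8]}\le e^{\ell/100}$. Thus $\phi(2,\gamma)\to1$ uniformly. By continuity, for large $\ell$ there is $\beta$ with $\phi(\beta,\gamma')=1/2$.

The linear channel enters the posterior only through the factor $e^{U\cdot x}$, where $U\sim{\cal N}(\gamma\sigma,\gamma I_\ell)$. So $\phi(\beta,\gamma)$ is the expectation of a $[0,1]$-valued function in which only the law of $U$ depends on $\gamma$. For $\gamma,\gamma'\in I_0$, the relative entropy between the two laws of $U$ is at most $C\ell(\gamma-\gamma')^2$, with $C$ absolute. Pinsker's inequality gives $|\phi(\beta,\gamma)-1/2|\le1/10$ if $c_1$ is small. It remains to take $\ell_0$ so large that $\PP(1/16\le r\le1/8)\le1/10$.\done

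\textbf{Proof of Theorem~\ref{lower}}: Let $M_*\equiv\lceil(N/(4c_1^2))^{1/3}\rceil$ and $M\equiv\min\{M_*,\lfloor1/(64\eps)\rfloor\}$. As $N\le n$, for $n_0$ large we have $\ell\ge\max\{\ell_0,n/(2M)\}$. Under $\EE_\lambda$, the SNR $\gamma$ is uniform on an interval of length $s$. Cut it into $M$ equal pieces with midpoints $\gamma_j$, and let $\beta_j$ be given by Lemma~\ref{window} with $\gamma'=\gamma_j$.

Call $\lambda$ good if $|\gamma-\gamma_j|\le c_1\ell^{-1/2}$ for some $j$. The fraction of good $\lambda$ is
\begin{align*}
\min\big\{1,2c_1M/(s\sqrt\ell)\big\}\ge\min\big\{1,2c_1M^{3/2}N^{-1/2}\big\}.
\end{align*}
If $M=M_*$, which is the case when $\eps\le cN^{-1/3}$ with $c$ small, then every $\lambda$ is good. Otherwise $M\ge1/(128\eps)$.

For a good $\lambda$ and the corresponding block $j$, write $Q_{11}-z=(\ell/n)(r_j-w)$, where $r_j$ is the overlap of that block. The variable $w$ depends only on the other coordinates and is independent of $r_j$. If $w\le3/32$, then $r_j>1/8$ implies $|r_j-w|>1/32$. If $w>3/32$, then $r_j<1/16$ implies the same. Since $\ell/(32n)\ge1/(64M)\ge\eps$, we get $\PP(|Q_{11}-z|>\eps)\ge1/4$. Both claims follow.\done

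\subsection{\textbf{The limit law}}
Here constants may depend on the sequence $(\gamma_n)$. Let $\pi_i$ be the law of $\sigma_i$ given the $i$-th row of $Y$, let $\bar x_i$ be its mean, and $\pi\equiv\otimes_i\pi_i$. For i.i.d.\ standard Gaussians $z_i$, we have $\sigma_i\bar x_i=\tanh(\gamma_n+\sqrt{\gamma_n}z_i)$, and the $\eta_i\equiv-\ln\pi_i(\sigma_i)$ are i.i.d.\ copies of $\eta$ at SNR $\gamma_n$. Let $J_k$ be the number of active samples of depth at most $k$, and define the random walk
\begin{align*}
T_k\equiv J_k\ln2-\sum_{i\le k}\eta_i,\qquad0\le k\le n.
\end{align*}
It compares the information supplied about the first $k$ bits with the information missing. Let $T^*$ be its maximum and $\tau$ its first maximizer. Let $\kappa=\kappa(x)$ be the length of the longest common prefix of $x$ and $\sigma$. The posterior is $w(x)/{\cal Z}$, where
\begin{align*}
w(x)\equiv2^{J_n}\pi(x)\,\mathbf 1\{x\text{ reproduces all labels}\},\qquad{\cal Z}\equiv\sum_xw(x).
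\end{align*}

\textbf{Reduction to the walk}: A posterior sample leaves the signal at a point where the walk is nearly maximal.

\begin{lemma}[Location of the first error]\label{walk}
For $t\ge0$, $\PP(|\ln{\cal Z}-T^*|>t)\le2(n+1)e^{-t}$. Moreover, with probability $1-O(n^{-3})$,
\begin{align}
T_\kappa\ge T^*-8\ln n\qquad\text{and}\qquad\big|Q_{11}-1+(1-\kappa/n)\,\mmse(\gamma_n)\big|\le8\sqrt{(\ln n)/n}.\label{good}
\end{align}
\end{lemma}

\emph{Proof.} Let ${\cal G}$ be generated by $\sigma$, $Y$ and the activity indicators. Given ${\cal G}$, a fixed $x$ with $\kappa(x)=k$ reproduces all labels of depth at most $k$. It reproduces each deeper active label independently with probability $1/2$. Hence
\begin{align}
\EE[w(x)|{\cal G}]=e^{T_k}\prod_{i>k}\pi_i(x_i).\label{first}
\end{align}
So $\EE[{\cal Z}|{\cal G}]\le(n+1)e^{T^*}$, and Markov's inequality bounds the upper tail.

For the lower tail, fix $k$. The quantity $2^{-J_n}{\cal Z}$ is the probability of the observed labels given $(\theta,Y)$. Factor it as the probability of the labels of depth at most $k$, times the conditional probability of the others. The former labels are determined by $\theta$ and $\sigma_1,\ldots,\sigma_k$, so the first factor is at least $\prod_{i\le k}\pi_i(\sigma_i)$. The latter take at most $2^{J_n-J_k}$ values, so the second factor is below $e^{-t}2^{J_k-J_n}$ with probability at most $e^{-t}$. Thus $\PP(\ln{\cal Z}<T_k-t)\le e^{-t}$, and a union bound over $k$ completes the first claim.

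Let ${\cal B}$ be the ${\cal G}$-measurable set of $x$ such that $T_\kappa<T^*-8\ln n$ or $|\sum_{i>\kappa}\sigma_i(x_i-\bar x_i)|>4\sqrt{n\ln n}$. By \eqref{first} and Hoeffding's inequality, $\EE[\sum_{x\in{\cal B}}w(x)|{\cal G}]\le2(n+1)n^{-8}e^{T^*}$. Also ${\cal Z}\ge n^{-4}e^{T^*}$ with probability $1-O(n^{-3})$. Therefore $\PP(x\in{\cal B})=O(n^{-3})$.

By Hoeffding's inequality again, with probability $1-O(n^{-3})$ all the sums $\sum_{i>k}\sigma_i\bar x_i$ are within $4\sqrt{n\ln n}$ of their means $(n-k)(1-\mmse(\gamma_n))$. As $nQ_{11}=\kappa+\sum_{i>\kappa}\sigma_ix_i$, this gives \eqref{good}.\done

\textbf{Proof of Theorem~\ref{limit}}: The steps of $T$ are independent, with bounded fourth moments. The $k$-th has mean $b_n(u_n-k/n)$ and variance $2a_k(1-a_k)\ln^22+\Var(\eta_k)$. Put $\varsigma\equiv\varsigma(\gamma)>0$, $k_0\equiv\lfloor nu_n\rfloor$ and $\ell\equiv(2\varsigma n/b_n)^{2/3}$. Then $\ell/n=(4\varsigma^2/(nb_n^2))^{1/3}\to0$, while $\ell$ is at least a constant times $n^{2/3}$. Uniformly in $j$,
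\begin{align*}
\EE(T_{k_0+j}-T_{k_0})=-\frac{b_nj^2}{2n}+O(1)=-\varsigma\sqrt\ell\,(j/\ell)^2+O(1).
\end{align*}
For $k=k_0+O(\ell)$ we have $2a_k\ln2\to H(\gamma)$, so the variance of the steps tends to $\varsigma^2$. Since $0<u<1$, the invariance principle for triangular arrays gives
\begin{align}
\frac{T_{k_0+\lfloor t\ell\rfloor}-T_{k_0}}{\varsigma\sqrt\ell}\longrightarrow{\cal W}(t)-t^2\label{donsker}
\end{align}
in law, for uniform convergence on compact subsets of $\RR$.

Let $t\ge1$ and $n$ be large. Suppose that $T_k\ge T_{k_0}-8\ln n$ for some $k$ with $t\ell<|k-k_0|\le2t\ell$. Then the centered walk started at $k_0$ exceeds $\varsigma\sqrt\ell\,t^2/2$ within $2t\ell$ steps to the left or right. By Kolmogorov's inequality this has probability $O(t^{-3})$. Summing over dyadic multiples of $t$ and using \eqref{good},
\begin{align}
\PP(|\kappa-k_0|>t\ell)+\PP(|\tau-k_0|>t\ell)=O(t^{-3}).\label{tight}
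\end{align}
The exceptional probability $O(n^{-3})$ is absorbed because the left side vanishes for $t>n$.

So the process in \eqref{donsker} and the variables $(\kappa-k_0)/\ell$ and $(\tau-k_0)/\ell$ are jointly tight. As $\ln n=o(\sqrt\ell)$, in any subsequential limit both variables maximize ${\cal W}(t)-t^2$. The maximizer is a.s.\ unique \cite{KP}, so the pair converges in law to $(\zeta,\zeta)$. By \eqref{tight} the squares are uniformly integrable. With \eqref{good}, this gives
\begin{align}
Q_{11}=1-(1-\tau/n)\,\mmse(\gamma_n)+o(\ell/n)\qquad\text{in }L^2.\label{L2}
\end{align}
The limit of $\EE Q_{11}$ follows. Since $\EE\zeta=0$, so does \eqref{chern}.

For the error matrix, write ${\cal M}_{11}=1-\langle Q_{11}\rangle-\hat x\cdot(\sigma-\hat x)/n$. The variable $\tau$ does not depend on $x$, so \eqref{L2} also holds for $\langle Q_{11}\rangle$. With $\Sigma$ the posterior covariance, Jensen's inequality gives
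\begin{align*}
\EE\big[(\hat x\cdot(\sigma-\hat x))^2\big]=\EE[\hat x^\intercal\Sigma\hat x]\le\EE[\sigma^\intercal\Sigma\sigma]=n^2\,\EE\big[(Q_{11}-\langle Q_{11}\rangle)^2\big]=o(\ell^2).
\end{align*}
Hence ${\cal M}_{11}=1-Q_{11}+o(\ell/n)$ in $L^2$, and the claim for ${\cal M}_{11}$ follows from the symmetry of $\zeta$.

It remains to treat the free energy, which satisfies
\begin{align*}
-nF_n=\ln{\cal Z}-J_n\ln2+\sum_{i=1}^n\big(\ln\cosh(\gamma_n+\sqrt{\gamma_n}z_i)-\gamma_n/2\big).
\end{align*}
Lemma~\ref{walk} gives $\EE[(\ln{\cal Z}-T^*)^2]=O(\ln^2n)$. The maximum $T^*$ is $1$-Lipschitz in each step, so $\Var(T^*)=O(n)$ by Efron--Stein. The other terms are sums of $O(n)$ independent variables of bounded variance. This proves \eqref{FC}.\done

Lastly, Doob's inequality gives $\EE T^*=\max_k\EE T_k+O(\sqrt n)$. For $a_k=1-k/n$ the expression for $F_n$ therefore yields
\begin{align}
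-\lim_{n\to\infty}\EE F_n=\frac{(2\ln2-H(\gamma))^2}{4\ln2}-\ln2+\EE\ln\cosh(\gamma+\sqrt\gamma z)-\frac\gamma2,\label{flim}
\end{align}
which is smooth in $\gamma>0$, as stated after Theorem~\ref{limit}.

\end{document}
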